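\documentclass[envcountsect, 11pt]{llncs}

\usepackage[left=3cm,right=3cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[citecolor=blue, linkcolor=blue, colorlinks=true]{hyperref}

\newtheorem{assumption}{Assumption}

\newcommand{\ppad}{\mbox{{\normalfont PPAD}}}
\newcommand{\pspace}{\mbox{{\normalfont PSPACE}}}
\newcommand{\fpnp}{\ensuremath{\mathrm{FP}^{\mathrm{NP}}}}
\newcommand{\eotl}{{\mbox{{\sc End of line}}}}
\newcommand{\bimatrix}{{\mbox{{\sc Bimatrix}}}}
\newcommand{\twodb}{{\mbox{{\sc 2D-discrete-Brouwer}}}}
\newcommand{\qbf}{{\mbox{{\sc QBF}}}}
\newcommand{\alg}{\ensuremath{\mathcal A}}
\newcommand{\sw}[1]{\langle #1\rangle}
\newcommand{\nz}{\mathit{nz}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\nxt}{\mathit{next}}

\begin{document}
\title{Algorithms that Keep Pace with Path-following Compute PSPACE-hard Solutions,\\ under Cryptographic Assumptions}
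\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Lemke-Howson algorithm is fast in practice, yet the equilibria that it finds are \pspace-complete to compute, while slow lexicographic search finds equilibria of much lower complexity. Goldberg~\cite{G15} called this a paradox, and suggested that a general principle lies behind it. We prove such a principle, in which the hardness follows from the speed. Assume sub-exponentially secure indistinguishability obfuscation and injective one-way functions. Then \emph{every} algorithm for nondegenerate bimatrix games whose running time is polynomial in the size of the game and the length of its longest Lemke-Howson path has \pspace-hard outputs, under randomised reductions. The algorithm need not follow any path.

The main ingredient is unconditional. It is a reduction from \eotl\ to bimatrix games under which Lemke-Howson, from every label, follows the line with an overhead that is only linear in the size of the instance. We also find a sharp threshold for two-dimensional discrete Brouwer functions whose path has length $L$. A black-box algorithm that takes time about $L^2$ can have outputs in \fpnp. Assuming sub-exponentially secure one-way functions, every black-box algorithm that takes time about $L^{2-\epsilon}$ has \pspace-hard outputs, again under randomised reductions.
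\end{abstract}

\section{Preliminaries}

We first set up three search problems, each with a notion of path length. We then state the results and discuss their background. A \emph{reduction} $(f,g)$ between search problems is a pair of polynomial-time functions: $f$ maps an instance $I$ to an instance $f(I)$, and $g$ recovers a solution of $I$ from $I$ and any solution of $f(I)$. The size of $I$ is written $|I|$. The class \ppad~\cite{Pap94} consists of the problems that reduce to the following one.

\begin{definition}
An instance $I$ of \eotl\ is a pair of circuits $P,S:\{0,1\}^n\to\{0,1\}^n$. They define a graph with an arc $(u,v)$ whenever $u\neq v$, $S(u)=v$ and $P(v)=u$. The vertex ${\bf 0}$ has an outgoing arc and no incoming arc. A solution is any other vertex that meets exactly one arc. The \emph{main line} is the path that starts at ${\bf 0}$, and $L(I)$ is its number of arcs.
\end{definition}

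For games we use the usual description by polytopes~\cite{vS02}. Let the players have positive $m\times m$ payoff matrices $R$ and $C^\top$, and put
\[
{\cal P}=\{Y\geq 0: CY\leq {\bf 1}\},\qquad {\cal Q}=\{Z\geq 0: RZ\leq {\bf 1}\}.
\]
The game is \emph{nondegenerate} if no point of either polytope has more than $m$ tight constraints. A pair $(Y,Z)\in{\cal P}\times{\cal Q}$ has label $i$ if $Y_i=0$ or $(RZ)_i=1$, and it has label $m+i$ if $Z_i=0$ or $(CY)_i=1$. Up to scaling, the Nash equilibria are the pairs other than $(0,0)$ that have all $2m$ labels. The Lemke-Howson algorithm~\cite{LH64} drops one label. Starting at $(0,0)$, it pivots along the path of pairs that have all the other labels, until it reaches an equilibrium.

\begin{definition}
An instance $I$ of \bimatrix\ is a nondegenerate game with rational payoffs, and a solution is a Nash equilibrium. $L(I)$ is the largest number of pivots made by the Lemke-Howson algorithm, over the $2m$ choices of dropped label.
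\end{definition}

\begin{definition}
An instance $I$ of \twodb\ is a circuit that gives each point of $\{0,\ldots,2^n-1\}^2$ a colour $0$, $1$ or $2$. The left side has colour $1$, the rest of the bottom side has colour $2$, and the rest of the boundary has colour $0$. A solution is a unit square with all three colours. The natural path-following algorithm~\cite{G15} starts in the bottom left square and traces the border between colours $1$ and $2$ until it meets colour $0$. $L(I)$ is the number of steps that it takes, counted in squares visited.
\end{definition}

\begin{definition}
An algorithm \alg\ for one of these problems \emph{keeps pace} with path-following if it solves every instance $I$ in time polynomial in $|I|$ and $L(I)$. An algorithm \alg\ has \emph{\pspace-hard outputs} if \qbf\ can be decided in randomised polynomial time, with bounded error, using one query to an oracle that returns the output of \alg.
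\end{definition}

For \bimatrix, keeping pace is a weak requirement. The algorithm may inspect the payoffs in any way and return any equilibrium, and it has to be fast only when Lemke-Howson is fast from \emph{every} label. For example, any portfolio of solvers that runs Lemke-Howson as one of its threads keeps pace. It still does if it then spends polynomially more time looking for a preferable equilibrium.

A cryptographic primitive is \emph{sub-exponentially secure} if, for some $\kappa>0$ and all large security parameters $\lambda$, circuits of size $2^{\lambda^\kappa}$ have advantage at most $2^{-\lambda^\kappa}$ against it. An \emph{indistinguishability obfuscator} is a randomised polynomial-time map ${\cal O}$ that takes each circuit to an equivalent one, such that equivalent circuits of the same size have indistinguishable images. We use the assumption under which Bitansky, Paneth and Rosen~\cite{BPR15} showed that \ppad\ is hard.

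\begin{assumption}\label{ass}
There exist a sub-exponentially secure indistinguishability obfuscator and a sub-exponentially secure injective one-way function.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, every algorithm for \bimatrix\ that keeps pace with the Lemke-Howson algorithm has \pspace-hard outputs.
\end{theorem}

Some bound on the running time is needed, since the equilibrium with lexicographically first supports can be computed in \fpnp. Some hardness assumption is also to be expected. A polynomial-time algorithm would keep pace, so the conclusion of Theorem~\ref{thm:main} implies that \ppad\ is hard unless $\mathrm{BPP}=\pspace$.

Theorem~\ref{thm:main} is immediate from the next two results. The first is unconditional.

\begin{theorem}\label{thm:reduction}
There is a reduction $(f,g)$ from \eotl\ to \bimatrix\ with the following property. For every instance $I$ and every dropped label, the Lemke-Howson algorithm makes at least $L(I)$ and at most $O(|I|\cdot L(I))$ pivots on $f(I)$, and $g$ maps its output to the end of the main line of $I$.
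\end{theorem}

\begin{theorem}\label{thm:principle}
Let $(f,g)$ be a reduction from \eotl\ to a search problem $X$. Let \alg\ be an algorithm for $X$ whose running time on $f(I)$ is polynomial in $|I|$ and $L(I)$. Under Assumption~\ref{ass}, \alg\ has \pspace-hard outputs.
\end{theorem}

In the plane, the degree of the polynomial matters. Call an algorithm for \twodb\ \emph{black-box} if it is given only $n$ and an oracle for the colouring.

\begin{theorem}\label{thm:plane}
\begin{enumerate}
\item[(a)] There is a black-box algorithm for \twodb\ with running time $L(I)^2\cdot n^{O(1)}$ whose output can be computed in \fpnp.
\item[(b)] Suppose that sub-exponentially secure one-way functions exist, and fix $\epsilon>0$. Every black-box algorithm for \twodb\ with running time $L(I)^{2-\epsilon}\cdot n^{O(1)}$ has \pspace-hard outputs.
\end{enumerate}
\end{theorem}

These three theorems are proved in the next three sections. One consequence is that Theorem~\ref{thm:reduction} is unlikely to have a planar counterpart.

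\begin{corollary}
Suppose that Assumption~\ref{ass} holds and $\pspace\not\subseteq\mathrm{BPP}^{\mathrm{NP}}$. Then no reduction $(f,g)$ from \eotl\ to \twodb\ has $L(f(I))$ bounded by a polynomial in $|I|$ and $L(I)$.
\end{corollary}

\begin{proof}
Otherwise Theorem~\ref{thm:principle} would apply to the algorithm of Theorem~\ref{thm:plane}(a).\qed
\end{proof}

\paragraph{Motivation, and some related work:}
Computing the end of the main line is \pspace-complete~\cite{Pap94}. Goldberg, Papadimitriou and Savani~\cite{GPS13} proved the same for the outputs of Lemke-Howson and of several homotopy methods, and Goldberg~\cite{G15} did so for the natural algorithm for \twodb. He conjectured that this holds for every path-following algorithm for a \ppad-complete problem. His motivation was the contrast between the practical speed of Lemke-Howson and the complexity of what it computes.

Each of those results analyses the route taken by a particular algorithm. Theorems~\ref{thm:main} and~\ref{thm:plane} show that, under their assumptions, a bound on the running time is enough. Theorem~\ref{thm:principle} gives a conditional form of the conjecture, for any path-following algorithm that has a \ppad-hardness reduction keeping its paths short. That reduction need not preserve which solution is joined to the origin. The loss of this information, in the planar reduction of Chen and Deng~\cite{CD}, was the obstacle identified in~\cite{G15}.

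The reductions to games in~\cite{cdt09,GPS13} draw the \eotl\ graph in a grid with exponentially many cells, where one arc can become an exponentially long curve. They give no bound on the number of pivots in terms of $L(I)$. Recent reductions preserve the number of solutions~\cite{GGH26} and also their signs~\cite{KPPY26}; as far as we know, they give no such bound either. Theorem~\ref{thm:reduction} uses no grid and no Brouwer function. It borrows the encoding of an arc by two registers from high-dimensional embeddings such as~\cite{R16}, the passage from circuits through complementarity problems to games from~\cite{AV13,M18}, imitation games from~\cite{MT10,SvS16}, and the use of two copies of a game to handle all labels from~\cite{GPS13}. What is new is a clocked network in which only a constant number of gates are changing at any moment, and a coupling of the two copies that keeps one of them idle.

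Theorem~\ref{thm:principle} adapts known cryptographic tools. These are the obfuscated line of~\cite{BPR15}, the use of Bennett's pebbling~\cite{B89} to obtain a predecessor circuit~\cite{AKV04,BPR15}, and the idea of Choudhuri et al.~\cite{CHKPRR19} that the end of a line can carry the answer to a hard problem while all other solutions are forgeries. The point that we need is that the line can be far shorter than the time required to forge. Theorem~\ref{thm:plane}(b) combines the planar \qbf\ structure of~\cite{G15} with Kilian's randomisation~\cite{K88} of Barrington's programs~\cite{Bar89}.

\section{Proof of Theorem~\ref{thm:reduction}}

We build a network with a real parameter $\theta$, in which each sweep of $\theta$, up or down, moves one arc along the line. We then turn the network into a game.

Write $L=L(I)$. First we make the graph bipartite. Let $\Gamma$ have two copies $A$ and $B$ of $\{0,1\}^n$ as its vertices. Each arc $(u,v)$ of $I$ gives an arc of \emph{type 0} from $u\in A$ to $v\in B$. Each vertex $v$ of $I$ that meets two arcs gives an arc of \emph{type 1} from $v\in B$ to $v\in A$. Every vertex of $\Gamma$ meets at most one arc of each type. Call it \emph{good} if it meets two arcs or is the origin ${\bf 0}\in A$. A vertex that meets an arc and is not good is a copy of a solution of $I$. The main line of $\Gamma$ has $2L-1$ arcs, and only its last vertex is not good.

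\paragraph{Gates and switches:}
Let $\sigma(s)=\min(1,\max(0,3s-1))$. Each \emph{gate} $\gamma$ has a value $x_\gamma$ and a \emph{form} $\ell_\gamma$, which is an affine function of $(\theta,x)$ with integer coefficients. Cyclic dependencies are allowed. We write $[\ell]$ for a gate with form $\ell$, and we use the name of a gate for its value.

\begin{definition}
A \emph{state} is a pair $(\theta,x)$ with $\theta\geq0$ in which every gate satisfies $x_\gamma=\sigma(\ell_\gamma(\theta,x)+e_\gamma)$ for some $|e_\gamma|\leq 1/100$. A gate is \emph{low} if $\ell_\gamma\leq 1/4$ and \emph{high} if $\ell_\gamma\geq 3/4$. Thus low gates have value $0$ and high gates have value $1$.
\end{definition}

There are \emph{clock gates} $\tau_j=[\theta-j]$ for $0\leq j<J$, with $J$ fixed below. In \emph{step} $j$, which means $\theta\in[j,j+1]$, the clock gates before $\tau_j$ are high and those after it are low. A \emph{switch} is an expression $\tau_j$ (which rises in step $j$), or $1-\tau_j$ (which falls in step $j$), or $\tau_j-\tau_{j'}$ with $j<j'$ (which rises and later falls). It is \emph{on} when it equals 1 and \emph{off} when it equals 0. Each clock gate will occur in one switch, and each switch in one form.

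A \emph{switched gate} $\sw{\ell}$ is a gate $[\ell-M(1-h)]$, where $h$ is its switch and $M$ is a positive integer that bounds $\ell$ from above for gate values in $[0,1]$. It is low if $h$ is off or if $\ell\leq0$, and it behaves as $[\ell]$ if $h$ is on.

A \emph{switched circuit} is a boolean circuit made of gates $\sw{x}$, $\sw{1-x}$ and $\sw{x+y-1}$. It reads its inputs through gates $\sw{x}$ and has distinct output gates. Its switches rise in topological order and fall in the reverse order. Two facts follow by induction along that order.
\begin{itemize}
\item[(C1)] If the inputs are bits, every gate whose switch is on has its correct boolean value, and no gate exceeds its correct value.
\item[(C2)] If all switches are on and no input lies in $(1/4,3/4)$, the circuit computes correctly on the rounded inputs.
\end{itemize}

\paragraph{Details of the network:}
Besides the clock gates there are the following. Each occurrence of $h$ is a separate switch, called the \emph{hold} of its gate.
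\begin{itemize}
\item \emph{Registers} $a_i=[a_i+h-1+2E^B_i]$ and $b_i=[b_i+h-1+2E^A_i]$, with \emph{helpers} $\hat a_i=[3a_i-2]$ and $\hat b_i=[3b_i-2]$, for $1\leq i\leq n$.
\item \emph{Mode gates} $\mu=[\mu+h-1+\pi_0+\pi_1]$ and $d=[2\mu]$. Here $\pi_0$ is the gate $\sw{\nz}$, and $\pi_1$ is a switch.
\item Switched circuits $V^A(a)$ and $V^B(b)$. Their outputs $\bad^A$ and $\bad^B$ say that the given vertex of $A$ or $B$ is not good. $V^A$ has a second output $\nz$, which says that $a\neq{\bf 0}$.
\item Switched circuits $E^A(a,d)$ and $E^B(b,d)$. Their $n$ outputs $E^A_i$ and $E^B_i$ name the other end of the arc of type $d$ at the given vertex, if there is such an arc.
\item \emph{Tests}. The $A$-vertex tests are $\sw{3a_i-3\hat a_i}$, $\sw{\bad^A}$ and $\sw{d-\nz}$. The $B$-vertex tests are $\sw{3b_i-3\hat b_i}$ and $\sw{\bad^B}$. The $A$-arc tests are $\sw{3b_i-3E^A_i}$, and the $B$-arc tests are $\sw{3a_i-3E^B_i}$. The zero test is $\sw{3\mu+3\sum_i a_i}$, and the mode test is $[2\mu-1]$.
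\end{itemize}
At $\theta=0$ the only switch that is on is that of the zero test. The switches then change one per step, in the order shown below. A \emph{stage} is the closed interval of $\theta$ covered by one row, and $J$ is the total number of steps. Both $J$ and the number of gates are $O(|I|)$.

\begin{center}
\begin{tabular}{c@{\quad}l@{\quad}l}
\hline
Stage & Change & Switches, from first to last\\
\hline
1 & rise & holds of $a$ and $\mu$; \ $V^A$; \ $A$-vertex tests; \ $\pi_0$\\
2 & fall & zero test\\
3 & fall & $\pi_0$\\
4 & rise & $E^A$; \ $A$-arc tests\\
5 & rise & holds of $b$; \ $V^B$ and $E^B$; \ $B$-vertex and $B$-arc tests\\
6 & fall & $A$-vertex and $A$-arc tests; \ $V^A$ and $E^A$; \ holds of $a$\\
7 & fall & $B$-arc tests; \ $E^B$\\
8 & rise & $\pi_1$\\
\hline
\end{tabular}
\end{center}

The intended behaviour is as follows. As $\theta$ increases through stages 4--7 with $\mu=0$, the successor of $a$ is written into $b$, and $a$ is erased. In stage 8 the solutions $\mu=0$ and $\mu=1/2$ of the equation for $\mu$ merge, so the curve of states turns round. As $\theta$ decreases with $\mu=1/2$, the successor of $b$ is written into $a$, and $b$ is erased. Stage 3 turns the curve round again.

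The forms of the registers give the following rules, and the same rules for $b_i$ and $E^A_i$.
\begin{itemize}
\item[(R1)] If $E^B_i=1$, or if the hold is on and $a_i\geq3/4$, then $a_i=1$.
\item[(R2)] If $E^B_i=0$, and either the hold is off or $a_i\leq1/4$, then $a_i=0$.
\end{itemize}
Let $p(x)$ be the sum of all the tests. A state is \emph{live} if $p<1$. Every form is at most $0$ at $(\theta,x)=(0,0)$, so this point is a live state, the \emph{zero state}.

\begin{lemma}\label{lem:rest}
In a state with $\theta\leq1/4$, every gate is low.
\end{lemma}

\begin{proof}
All clock gates are low, so all switches are off except that of the zero test. The other switched gates are therefore low, and then so are the registers and $\mu$. The remaining forms are then at most $0$.\qed
\end{proof}

\begin{lemma}\label{lem:net}
Every live state has $\theta<J$ and the following properties.
\begin{enumerate}
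\item[(a)] In stages 1--6, $a$ is a bit string, and in stages 5--8, $b$ is a bit string. In stages 4--7, $d$ is a bit, and there is an arc of type $d$ whose end in $A$ is $a$ (in stages 4--6) and whose end in $B$ is $b$ (in stages 5--7). Define the \emph{position} to be the vertex $a\in A$ in stages 1--3, this arc in stages 4--7, and the vertex $b\in B$ in stage 8.
\item[(b)] If $p>0$, the position is an arc with an end that is not good.
\item[(c)] Fix a step and a position. With at most six exceptions, each gate is low in all live states with that step and position, or is high in all of them.
\end{enumerate}
\end{lemma}

\begin{proof}
In a live state no test is high.

\emph{Stage 1.} The zero test is on, so $\mu$ and all $a_i$ are below $1/4$. By (R2), $a=b={\bf 0}$. By (C1), $\nz=\bad^A=0$. Hence $\pi_0=0$, so $\mu=d=0$, and all tests are low.

\emph{The mode after stage 1.} The hold of $\mu$ is on, and the mode test excludes $\mu=1$. With $\pi=\pi_0+\pi_1$, it follows that $\pi<3/4$; in particular $\theta<J$. Either $\mu=0$, or $\mu=3(\mu+\pi+e_\mu)-1$, which gives $\mu=(1-3\pi-3e_\mu)/2\leq0.515$. So the mode test is low. If $\pi=0$, then either $\mu=d=0$, or $\mu\geq0.485$ and $d=1$.

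\emph{Stages 2--5.} The holds of $a$, the circuit $V^A$ and the $A$-vertex tests are on. If $a_i\in[1/4,3/4]$, then $\hat a_i=0$ and a test is high. So no $a_i$ lies in this interval. Let $\alpha$ be the rounding of $a$. By (C2) and the test $\sw{\bad^A}$, the vertex $\alpha$ is good. If $\alpha={\bf 0}$, then $\nz=0$ and $\pi=0$, and the test $\sw{d-\nz}$ forces $\mu=d=0$. In stages 2--4, $E^B$ is off, so (R1) and (R2) give $a=\alpha$.

In stage 2 the switch of $\pi_0$ is on, so $\pi<3/4$ forces $\alpha={\bf 0}$, and the zero test is low. From stage 3 onwards it is off.

In stages 4 and 5 we have $\pi=0$, so $d$ is a bit. Since $\alpha$ is good, and $d=0$ if $\alpha$ is the origin, $\alpha$ meets an arc of type $d$. Let $\beta$ be its other end. Once $E^A$ is fully on, it outputs $\beta$. In stage 4 the holds of $b$ are off, so $b=\beta$ before any $A$-arc test starts to rise. In stage 5 the $A$-arc tests are on, so $b_i<1/4$ whenever $\beta_i=0$, and (R1) and (R2) again give $b=\beta$. The inputs of $E^B$ are then bits, so $E^B_i\leq\alpha_i$ by (C1). Hence $a=\alpha$ in stage 5 too.

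It follows that all $A$-tests are low throughout stages 2--5. The $B$-tests are off until $V^B$ and $E^B$ are fully on. After that they are low, except possibly for $\sw{\bad^B}$ when $\beta$ is not good.

\emph{Stages 6--8.} These are stages 5, 4 and 3 run backwards, with $A$ and $B$ exchanged, and the same argument applies. It is simpler, because every good vertex of $B$ meets arcs of both types. The one extra test is $\sw{d-\nz}$ in stage 6. It is low, because the only arc at the origin has type 0. This proves (a) and (b).

For (c), the exceptions in step $j$ are $\tau_j$, $\mu$, $d$, the gate whose switch contains $\tau_j$, and, if that gate is an output of $E^A$ or $E^B$, the register gate that it feeds and its helper. Consider any other gate. The step settles the clock gates and the switched gates that are off. A circuit gate that is on, or $\pi_0$ when it is on, reads bits that are determined by the position, by (a) and (C1). A register gate equals the circuit output that feeds it if its hold is off, and is a bit of the position if its hold is on. A register gate whose hold is changing is also a bit of the position. So the forms of all these gates, and of the helpers, are integers determined by the step and position. Finally, a test that is on is low: we showed this for all but $\sw{\bad^A}$ and $\sw{\bad^B}$, and these have integer forms and are not high.\qed
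\end{proof}

\begin{lemma}\label{lem:curve}
On a continuous curve of live states that starts at the zero state, every position belongs to the main line of $\Gamma$. If the curve ends with $p>0$, then its final position is the last arc of that line, and the curve cannot be divided into fewer than $L$ intervals on which $\theta$ is monotone.
\end{lemma}

\begin{proof}
The position is read from coordinates that take only the values 0 and 1. It is therefore locally constant within each of the three ranges of stages 1--3, 4--7 and 8. Where two ranges meet, the vertex is an end of the arc. So the positions trace a walk in $\Gamma$ from the origin. If the curve ends with $p>0$, then by Lemma~\ref{lem:net}(b) the walk ends on the last arc. On the way it visits the $2L-2$ inner vertices of the line, which lie alternately in $B$ and $A$. So $\theta$ goes alternately up to stage 8 and down to stage 3, which takes at least $2L-1\geq L$ monotone intervals in all.\qed
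\end{proof}

\paragraph{From the network to complementarity conditions:}
Let $W=O(|I|)$ be an integer that bounds $J$, the number of gates, and the sum of the absolute values of the coefficients (with the constant term) of $p$ and of each form. Put $K=1000W^2$, $\varepsilon=1/(10K)$ and $N=30W^4$.

Let $z\in\mathbb{R}^r$ consist of $\theta$ and two variables $u_\gamma,v_\gamma$ for each gate. Write $\tilde x_\gamma=u_\gamma-v_\gamma$. To each variable we attach an affine function of $z$:
\[
w_\theta=\frac{\theta}{2J}-1+p(\tilde x),\quad
w_{u_\gamma}=K\bigl(u_\gamma-3\ell_\gamma(\theta,\tilde x)+1\bigr),\quad
w_{v_\gamma}=K\bigl(v_\gamma-3\ell_\gamma(\theta,\tilde x)+2\bigr).
\]
Let $w_i(y_0,y)$ be the linear function with $w_i(1,z)=w_i(z)$. Call a non-negative triple $(y_0,y,s)\in\mathbb{R}\times\mathbb{R}^r\times\mathbb{R}$ \emph{balanced} if there are $|e_i|\leq\varepsilon$ such that, for $1\leq i\leq r$,
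\begin{equation}\label{eq:bal}
s+w_i(y_0,y)+e_i\geq0,\quad\mbox{with equality if } y_i>0.
\end{equation}

\begin{lemma}\label{lem:bal}
A balanced triple has $\|y\|_1\leq N(y_0+\varepsilon)$. Suppose also that $y_0\geq1/10$ and $s\leq2y_0$. Put $z=y/y_0$ and $x_\gamma=\sigma(\ell_\gamma(\theta,\tilde x))$. Then:
\begin{enumerate}
\item[(a)] $(\theta,x)$ is a live state.
\item[(b)] If $\gamma$ is high, then $u_\gamma,v_\gamma>0$. If $\gamma$ is low, then $u_\gamma=v_\gamma=0$ and their inequalities in~(\ref{eq:bal}) are strict.
\item[(c)] If $s\leq y_0/4$, then $p(x)>0$. If $s=2y_0$, then $y=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, use the names of the variables for the coordinates of $y$, and multiply the constant terms of the forms by $y_0$. Then (\ref{eq:bal}) says that
\begin{align}
u_\gamma&=\max\bigl(0,\ 3\ell_\gamma(\theta,\tilde x)-y_0-(s+e_{u_\gamma})/K\bigr),\notag\\
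v_\gamma&=\max\bigl(0,\ 3\ell_\gamma(\theta,\tilde x)-2y_0-(s+e_{v_\gamma})/K\bigr),\label{eq:max}\\
\theta&=\max\bigl(0,\ 2J(y_0-p(\tilde x)-s-e_\theta)\bigr).\notag
\end{align}
These give in turn $|\tilde x_\gamma|\leq y_0+\varepsilon$, then $\theta\leq4W^2(y_0+\varepsilon)$, and then $u_\gamma,v_\gamma\leq13W^3(y_0+\varepsilon)$. Summing proves the claim.

Now divide by $y_0$. Equations (\ref{eq:max}) hold for $z$, with $1$ in place of $y_0$, with $t=s/y_0\in[0,2]$ in place of $s$, and with errors at most $1/K$. Since $\sigma(\ell)=\max(0,3\ell-1)-\max(0,3\ell-2)$, we have $|\tilde x_\gamma-x_\gamma|\leq6/K$. Replacing $\tilde x$ by $x$ thus changes $p$ and each form by at most $6W/K<1/100$. So $(\theta,x)$ is a state, and
\[
\bigl|\theta-\max\bigl(0,\,2J(1-t-p(x))\bigr)\bigr|\leq 2J(6W+1)/K<1/4.
\]
If $p(x)\geq1$, then $\theta<1/4$, and Lemma~\ref{lem:rest} gives $p(x)=0$. This contradiction proves (a).

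For (b), a high gate has $\ell_\gamma(\theta,\tilde x)\geq0.74$, and a low gate has $\ell_\gamma(\theta,\tilde x)\leq0.26$. The second arguments of its two maxima in (\ref{eq:max}) are then both positive or both negative, respectively.

For (c), if $t\leq1/4$ and $p(x)=0$, then $\theta\geq3J/2-1/4\geq J$, contrary to Lemma~\ref{lem:net}. If $t=2$, then (\ref{eq:max}) gives $\theta=0$, and Lemma~\ref{lem:rest} and (b) give $y=0$.\qed
\end{proof}

\paragraph{Details of the game:}
There are $m=2(r+1)$ strategies $(c,i)$, where $c\in\{1,2\}$ is a \emph{block} and $0\leq i\leq r$. Write $c'$ for the block other than $c$. For $Y\in\mathbb{R}^m$ put
\[
y^c_0=Y_{c,0},\quad y^c=100N\cdot(Y_{c,i})_{i\geq1},\quad \Sigma^c=\sum_{i\geq1}Y_{c,i},\quad
U^c=2y^c_0+2\Sigma^c+y^{c'}_0+3\Sigma^{c'}.
\]
Define a matrix $C_0$ by
\[
(C_0Y)_{c,0}=U^c,\qquad (C_0Y)_{c,i}=U^c-\eta\bigl(w_i(y^c_0,y^c)+\Sigma^{c'}\bigr)\quad(i\geq1).
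\]
Here $\eta\in(0,1)$ is inverse polynomial in $W$, and small enough that the last term contributes at most $1/200$ in absolute value to each entry. Obtain $C$ by dividing the $j$-th row of $C_0$ by $1+\xi^j$. For a small enough $\xi>0$ of polynomial bit length, no point of ${\cal P}$ has more than $m$ tight constraints (this is the usual lexicographic perturbation~\cite{vS02}), and no entry moves by more than $\eta\varepsilon/3$.

Let $R$ have 2 on the diagonal and 1 elsewhere. In ${\cal Q}$, a tight row $i$ must have $Z_i$ maximal, and hence positive. So for each $i$ at most one of the constraints $Z_i\geq0$ and $(RZ)_i\leq1$ is tight, and the game is nondegenerate. This game is $f(I)$.

Say that $Y\in{\cal P}$ is \emph{complementary at} a strategy $k$ if $Y_k=0$ or $(CY)_k=1$. By the property of $R$ just noted, if $(Y,Z)$ has both labels $k$ and $m+k$, then $Y$ is complementary at $k$.

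Every entry of $C$ is within $1/100$ of the corresponding coefficient of $U^c$, which is 1, 2 or 3. So each $Y\in{\cal P}$ has $\|Y\|_1\leq1.02$ and
\begin{equation}\label{eq:rows}
|(CY)_{c,i}-U^c|\leq0.02\qquad(0\leq i\leq r).
\end{equation}
In particular $y^c_0\leq0.51$. Put $s^c=(1-(CY)_{c,0})/\eta+\Sigma^{c'}\geq0$. For $i\geq1$ we have
\[
\bigl(1-(CY)_{c,i}\bigr)/\eta=s^c+w_i(y^c_0,y^c)+e_i,\qquad |e_i|\leq\varepsilon.
\]
Therefore, if $Y$ is complementary at all $(c,i)$ with $i\geq1$, then $(y^c_0,y^c,s^c)$ is balanced, and Lemma~\ref{lem:bal} gives $\Sigma^c\leq(y^c_0+\varepsilon)/100\leq0.01$.

\paragraph{Proof that every equilibrium yields a solution:}
In an equilibrium, $Y$ is non-zero and complementary everywhere, so $\Sigma^1,\Sigma^2\leq0.01$. Choose $c$ with $y^c_0\geq y^{c'}_0$. Some row is tight and $U^1,U^2\leq3y^c_0+0.05$, so (\ref{eq:rows}) gives $y^c_0\geq0.3$. Row $(c,0)$ is then tight, and $s^c=\Sigma^{c'}\leq y^c_0/4$. By Lemma~\ref{lem:bal}, $z=y^c/y^c_0$ gives a live state with $p>0$. By Lemma~\ref{lem:net}(b), one end of its position is a solution of $I$. The vector $z$ does not depend on the scaling of $Y$, so this defines the map $g$.

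\paragraph{Proof that Lemke-Howson follows the line:}
Suppose that label $k$ or $m+k$ is dropped. Consider the points of ${\cal P}$ that are complementary at all strategies except possibly $k$, and let $\Lambda$ be the connected component of $0$ among them. By nondegeneracy, $\Lambda$ is a path of edges of ${\cal P}$, and only its two ends are complementary everywhere (see~\cite{SvS16}). The Lemke-Howson path projects to a walk from one end of $\Lambda$ to the other.

At most four of its vertex pairs project to the same vertex $Y$. Indeed, a vertex $Z$ of ${\cal Q}$ is determined by which of the two constraints of each strategy is tight. For a strategy other than $k$ the labels dictate this, unless both its constraints are tight at $Y$, and at most one such strategy exists. It remains to count the vertices of $\Lambda$ and identify its far end.

Choose the block $c$ so that either $k=(c,0)$, or $k=(c',i)$ with $i\geq1$. Then $(y_0,y,s)=(y^c_0,y^c,s^c)$ is balanced everywhere on $\Lambda$, and $\Sigma^c\leq0.01$.

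\emph{On $\Lambda$, all coordinates in block $c'$ other than $Y_k$ are zero.} The points with this property form a closed set containing $0$. At such a point $y^{c'}_0=0$, so
\[
U^{c'}=2\Sigma^{c'}+y_0+3\Sigma^c\leq\tfrac23U^c+0.03\leq0.71.
\]
By (\ref{eq:rows}), all rows of block $c'$ are slack there, and also nearby. By complementarity the set is open in $\Lambda$, so it is all of $\Lambda$.

Since $\eta<1$, it follows that on $\Lambda$
\[
3s+3y_0\geq1-(CY)_{c,0}+3\Sigma^{c'}+2y_0=1-(CY)_{c,0}+U^c-2\Sigma^c\geq0.96.
\]
So $s\leq2y_0$ implies $y_0\geq1/10$, and $s\geq2y_0$ implies $s-y_0\geq1/10$.

\emph{On $\Lambda$, we have $y=0$ wherever $s\geq2y_0$.} The points where $y=0$ or $s\leq2y_0$ form a closed set containing $0$. To see that it is open, we need only consider its points with $s\geq2y_0$. These have $y=0$, by Lemma~\ref{lem:bal}(c) in the case of equality. All forms are at most $0$ at the zero state, so $w_i(y_0,0)\geq-y_0$. Hence all rows $(c,i)$ with $i\geq1$ are slack at such a point, and $y=0$ nearby.

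Assign the zero state to the points of $\Lambda$ with $s\geq2y_0$, and the state of Lemma~\ref{lem:bal} to those with $s\leq2y_0$. The two rules agree where both apply, so we obtain a continuous curve of live states. At the far end of $\Lambda$ we have $y^{c'}_0=0$, so $g$ reads block $c$ and the state has $p>0$. By Lemma~\ref{lem:curve}, $g$ returns the end of the main line. Along an edge of $\Lambda$, $\theta$ is zero or a ratio of two linear functions, and so is monotone. By the same lemma, $\Lambda$ has at least $L$ edges.

Finally, group the vertices of $\Lambda$ with $s<2y_0$ by step and position. All positions are on the main line, so there are $O(JL)$ groups. By Lemmas~\ref{lem:net}(c) and~\ref{lem:bal}(b), the vertices in one group have the same tight constraints, apart from those of $k$, $(c,0)$, $\theta$ and the variables of six gates. A vertex is determined by its tight constraints, so each group has $O(1)$ members. The vertices with $s\geq2y_0$ can differ only in the constraints of $k$ and $(c,0)$, so there are $O(1)$ of those too. Thus $\Lambda$ has $O(|I|\cdot L)$ vertices.\qed

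\section{Proof of Theorem~\ref{thm:principle}}

Let ${\cal O}$ be the obfuscator and $\phi$ the injective one-way function. We use two standard consequences of the existence of $\phi$, both with sub-exponential security.
\begin{itemize}
\item There is a \emph{puncturable pseudorandom function} $F_K$ with $\lambda$-bit outputs~\cite{GGM86,HILL99,SW14}. From the key $K$ and an input $w$, one can compute a key that evaluates $F_K$ everywhere except at $w$. Given that key, $F_K(w)$ is indistinguishable from a uniform string.
\item For uniform $\omega,r\in\{0,1\}^\lambda$, the triple $(\phi(\omega),r,\omega\cdot r\bmod2)$ is indistinguishable from the same triple with its last bit flipped~\cite{GL89}.
\end{itemize}

Let $\Phi$ be an instance of \qbf. A polynomial-space machine that decides it has configurations in $\{0,1\}^k$, where $k\geq|\Phi|$ is polynomial in $|\Phi|$. Let $\nxt$ be its transition function, which fixes halting configurations. Let $c_0$ be the initial configuration, $c_{i+1}=\nxt(c_i)$, and $T=2^k$. Then $c_T$ shows whether $\Phi$ is true.

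Choose $\lambda$ polynomial in $k$, so that circuits of size $2^{k^2}$ have advantage at most $2^{-k^2}$ against all the primitives. For a random key $K$, define the following circuit on inputs with $0\leq i\leq T$:
\[
\Pi(i,c,\omega)=\begin{cases}\bigl(\nxt(c),\,F_K(i+1,\nxt(c))\bigr)&\mbox{if }\omega=F_K(i,c),\\ \mbox{reject}&\mbox{otherwise.}\end{cases}
\]
Pad $\Pi$ and all its variants below to a common polynomial size. Put $v_i=(c_i,F_K(i,c_i))$, so that $\Pi(i,v_i)=v_{i+1}$. A \emph{forgery} is an accepted input $(i,c,\omega)$ with $c\neq c_i$. Every accepted input other than the $(i,v_i)$ is a forgery.

We use the pebble game of Bennett~\cite{B89}. Position 0 is always available, and a move adds or removes a pebble at $i$, provided that $i-1$ is 0 or has a pebble. To place a pebble $2^h$ positions ahead, recursively place one $2^{h-1}$ ahead, place another $2^{h-1}$ beyond that, and then undo the first of these two sequences. This gives sets $\emptyset=\Delta_0,\Delta_1,\ldots,\Delta_{3^k}=\{T\}$, each of size at most $k+1$, which together cover $\{1,\ldots,T\}$. The set $\Delta_t$ can be computed in polynomial time from the ternary digits of $t$.

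\begin{lemma}\label{lem:forge}
Given $({\cal O}(\Pi),v_0)$, a circuit of size $2^{O(k)}$ finds a forgery with probability at most $2^{-k^2+O(k)}$.
\end{lemma}

\begin{proof}
For $\Delta\subseteq\{0,\ldots,T\}$ of size at most $k+2$, let $\Pi_\Delta$ be $\Pi$ altered to reject all $(i,c,\omega)$ with $i\in\Delta$ and $c\neq c_i$. These $c_i$ are built into the circuit. Suppose that $j=0$ or $j-1\in\Delta$. We claim that, given $v_0$, circuits of size $2^{O(k)}$ distinguish ${\cal O}(\Pi_\Delta)$ from ${\cal O}(\Pi_{\Delta\cup\{j\}})$ with advantage at most $2^{-k^2+O(k)}$.

Pass from one circuit to the other by rejecting the configurations $c\neq c_j$ at level $j$ one at a time, in lexicographic order. An intermediate circuit only has to store $c_j$ and a threshold. Consider the step that rejects $c^*$. The circuit never computes $F_K(j,c^*)$ as part of an output, because at level $j-1$ it accepts only $c_{j-1}$, if there is such a level at all. Nor is this value needed for $v_0$. We make four changes.
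\begin{enumerate}
\item Put $\omega^*=F_K(j,c^*)$, choose a random $r$, and puncture the key at $(j,c^*)$. Accept $(j,c^*,\omega)$ exactly when $\phi(\omega)$ and $\omega\cdot r\bmod 2$ equal the stored values $\phi(\omega^*)$ and $\omega^*\cdot r\bmod 2$. Since $\phi$ is injective, the function computed is unchanged.
\item Replace $\omega^*$ by a uniform string.
\item Flip the stored bit. Now no input $(j,c^*,\omega)$ is accepted.
\item Replace the circuit by the equivalent one that holds $K$ and has the next threshold.
\end{enumerate}
The first and last changes are hidden by ${\cal O}$, and the other two by the properties listed above. There are fewer than $2^k$ steps, which proves the claim.

Fix $j$. By adding $0$ and then following the pebble game, we go from $\emptyset$ to a set containing $j$ in at most $3^k+1$ applications of the claim. For that set there is no forgery at level $j$. A circuit that knows $c_j$ can test for such a forgery by running the obfuscated circuit. So, given ${\cal O}(\Pi)$, one is found with probability at most $2^{-k^2+O(k)}$. Sum over $j$.\qed
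\end{proof}

\paragraph{Details of the reduction:}
From $({\cal O}(\Pi),v_0)$ we build an instance $I$ of \eotl. A vertex is a tuple $(t,(u_i)_{i\in\Delta_t})$, with $0\leq t\leq3^k$, in which every $(i,u_i)$ is accepted. We put $u_0=v_0$. The vertex with $t=0$ is encoded as ${\bf 0}$, and strings that encode no vertex are isolated. Let $i$ be the position at which $\Delta_t$ and $\Delta_{t+1}$ differ. There is an arc from a vertex with index $t$ to one with index $t+1$ if they agree at their common positions and $u_i=\Pi(i-1,u_{i-1})$. Each vertex has at most one successor and at most one predecessor, and both can be computed in polynomial time.

The vertices in which every $u_i$ equals $v_i$ make up the main line. So $L(I)=3^k$, whatever the value of $\lambda$, and the end of the main line contains $c_T$. Every other solution of $I$ contains a forgery.

To decide $\Phi$, sample $I$, ask for the output of \alg\ on $f(I)$, apply $g$, and read the answer from the configuration at position $T$. By hypothesis, \alg\ takes time $2^{O(k)}$ on $f(I)$, and all the $c_i$ can be computed in time $2^{O(k)}$. So a circuit of size $2^{O(k)}$ finds a forgery whenever $g$ fails to return the end of the main line. By Lemma~\ref{lem:forge}, this has probability at most $2^{-k^2+O(k)}$.\qed

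\section{Proof of Theorem~\ref{thm:plane}}

For (a), examine the unit squares in increasing order of $\max(x,y)$, where $(x,y)$ is the lower left corner, breaking ties lexicographically. Return the first solution. The path-following solution has $\max(x,y)<L(I)$, so at most $L(I)^2$ squares are examined. The same output can be found by binary search with an NP oracle.

For (b), we draw a comb with one cut in each of two teeth. The line from the origin runs into one cut, and the truth value of a formula decides which. The other cut can be found only by searching the area of the comb.

We use the \emph{wires} of~\cite{G15}. A wire is a directed curve, drawn as a strip of colour 1 beside a strip of colour 2 on a background of colour 0. In an instance made of wires, the path-following algorithm follows the wire from the origin, and the solutions lie at the other ends of wires. The following is the structure built in Section~2 of~\cite{G15}, with its Property~1 and Observation~1.

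\begin{lemma}[\cite{G15}]\label{lem:junction}
For a quantifier prefix on $\nu$ boolean variables and a predicate $\psi$ on $\{0,1\}^\nu$, there is a \emph{junction}: a box of side $2^{O(\nu)}$ containing wires, none of which ends in its interior. It has an incoming terminal on the left. On the right it has, from top to bottom, an outgoing terminal NO, an incoming terminal, and an outgoing terminal YES. The left terminal leads to YES if the quantified formula is true, and to NO otherwise. The remaining two terminals are joined. The colour of a point can be computed in time polynomial in $\nu$, with oracle access to $\psi$.
\end{lemma}

\paragraph{Junctions that reveal only their truth value:}
Fix a 5-cycle $\zeta$ in the symmetric group $S_5$. For a quantified boolean formula with $k$ variables, Barrington's construction gives $\rho_1,\ldots,\rho_T\in S_5$, with $T=4^k$, whose product is $\zeta$ if the formula is true and the identity otherwise. Each $\rho_t$ can be computed in polynomial time from the formula and $t$~\cite{Bar89,CF91}. Following~\cite{K88}, choose $r_1,\ldots,r_{T-1}\in S_5$ uniformly, let $r_0$ and $r_T$ be the identity, and put $\rho'_t=r_{t-1}^{-1}\rho_tr_t$. Then $\rho'$ is uniform among the sequences that have the same product as $\rho$.

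A segment of $\rho'$ has product $h$ if and only if, for some $h'$, its first half has product $h'$ and its second half has product $h'^{-1}h$. Use seven existential bits for $h'$ and one universal bit for the choice of half. Recursively, this expresses ``$\rho'$ has product $\zeta$'' by a fixed prefix on $16k$ variables and a polynomial-time predicate that reads one element of $\rho'$. We call the resulting junction a \emph{masked junction} for the original formula. It has side $2^{O(k)}$ and the same truth value as that formula. Its distribution depends only on $k$ and this truth value.

\paragraph{Details of the construction:}
Let $\Phi$ be an instance of \qbf\ of size $k$, and add dummy variables so that it has $k$ of them. Put $D=2^{k^2}$. For now, all random choices are uniform and independent.

Choose an even index $i_0$ and an odd index $i_1$ in $\{1,\ldots,D\}$. Place $D$ masked junctions in a horizontal row, separated by spaces as wide as a junction. Junction $i_0$ is for $\Phi$, junction $i_1$ is for $\neg\Phi$, and the others are for a true formula with $k$ variables. If $\beta\in\{0,1\}$ is the truth value of $\Phi$, the only false junction is $i_\beta$.

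Wire the origin to the left terminal of the first junction, and each YES terminal to the left terminal of the next. Give each junction a \emph{tooth}. This is a wire that leaves NO, rises in the space to the right of the box to a height $20D$ above it, and comes back down to the incoming terminal on the right. In each of the teeth $i_0$ and $i_1$, make a \emph{cut} of constant length in the rising wire, at a random one of $D$ evenly spaced heights.

The wire from the last YES terminal, at height $t_0$, continues as a staircase, the \emph{tail}. Let $H=D^2$, and choose an integer $t_j\in[2jD^3,(2j+1)D^3)$ for $1\leq j\leq H+1$. Let \emph{line} $j$ be $x=t_j$ for odd $j$, and $y=t_j$ for even $j$. For $0\leq j\leq H$, segment $j$ of the tail runs along line $j$ until it meets line $j+1$. The tail ends after segment $H$.

This instance $I$ fits in a grid with $n=O(k^2)$. Its solutions are at the two cuts and at the end of the tail. The wire from the origin enters tooth $i_\beta$ and stops at its cut, so $L(I)\leq D\cdot2^{O(k)}$. We may assume that $\epsilon\leq1$. For large $k$, the time allowed to the algorithm \alg\ is then less than $q-4$, where $q=\lfloor D^{2-\epsilon/2}\rfloor$. Stop \alg\ after $q-4$ steps, and make it query the four corners of any square that it outputs.

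\paragraph{Proof that the algorithm finds the correct cut:}
Let $I'$ be $I$ without the cut in tooth $i_{1-\beta}$. Because the junctions are masked, $I'$ is independent of the site of that cut, which is uniform among $D^2/2$ sites. A query lies within a fixed distance of only $O(1)$ sites. So the run of \alg\ on $I'$ comes near the omitted cut with probability $O(q/D^2)$. If it does not, the runs on $I'$ and $I$ coincide.

For the tail, consider a simulated run on $I'$ in which query number $i$ is answered as if the tail stopped after segment $i$. That answer depends only on the comb and $t_1,\ldots,t_{i+1}$. The point chosen for query $i$ is therefore independent of all $t_j$ with $j>i$. So it lies within a fixed distance of some line $j>i$ with probability $O(D^{-3})$. If this never happens, the simulation agrees with the true run on $I'$. In that case the run does not come near the end of the tail, which lies on line $H>q$.

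Thus the probability that \alg\ outputs a solution of $I$ away from tooth $i_\beta$ is $O(q/D^2)=O(D^{-\epsilon/2})$.

It remains to describe $I$ by a small circuit. The colour of a point can be computed in polynomial time with oracle access to the random choices, which are indexed by strings of length $O(k^2)$. Derive each choice from $k^3$ output bits of a pseudorandom function. Under our assumption there is one with polynomial key length, against which circuits of size $2^{k^3}$ have advantage at most $2^{-k^3}$~\cite{GGM86,HILL99}. The experiment above can be run by a circuit of size $2^{O(k^2)}$, so its probability changes by $o(1)$, allowing also for the bias in sampling elements of $S_5$.

Now $I$ is a circuit that can be sampled in polynomial time. On it, \alg\ does output a solution within the time allowed. With probability $1-o(1)$ that solution lies in tooth $i_\beta$, and the parity of this index is the truth value of $\Phi$.\qed

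\section{Conclusion and Further Work}

Under Assumption~\ref{ass}, the high complexity of Lemke-Howson solutions is shared by every method that is fast wherever Lemke-Howson is fast. In particular, no such method selects equilibria by a rule that is computable in the polynomial hierarchy, unless that hierarchy equals \pspace. For black-box algorithms in the plane, under the weaker assumption of Theorem~\ref{thm:plane}(b), the same holds as soon as the running time is polynomially smaller than the square of the path length.

We have not proved the unconditional conjecture of~\cite{G15}, and our results do not explain why Lemke-Howson paths tend to be short. Three questions seem within closer reach. Can Assumption~\ref{ass} be replaced by the sub-exponential hardness of \ppad\ itself? Does Theorem~\ref{thm:plane}(b) extend to algorithms that may read the circuit? Which other pivoting algorithms, such as those for market equilibria, have a length-preserving reduction like that of Theorem~\ref{thm:reduction}? By Theorem~\ref{thm:principle}, each such reduction would give a counterpart of Theorem~\ref{thm:main}.

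\begin{thebibliography}{99}

\bibitem{AKV04}
Abbott, T., Kane, D., Valiant, P.: On algorithms for Nash equilibria. Manuscript (2004)

\bibitem{AV13}
Adler, I., Verma, S.: A direct reduction of PPAD Lemke-verified linear complementarity problems to bimatrix games. arXiv:1302.0067 (2013)

\bibitem{Bar89}
Barrington, D.A.: Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. J. Comput. Syst. Sci. 38(1), 150--164 (1989)

\bibitem{B89}
Bennett, C.H.: Time/space trade-offs for reversible computation. SIAM Journal on Computing 18(4), 766--776 (1989)

\bibitem{BPR15}
Bitansky, N., Paneth, O., Rosen, A.: On the cryptographic hardness of finding a Nash equilibrium. In: Proceedings of 56th FOCS (2015)

\bibitem{CF91}
Cai, J.-Y., Furst, M.: PSPACE survives constant-width bottlenecks. Int. J. Found. Comput. Sci. 2(1), 67--76 (1991)

\bibitem{CD}
Chen, X., Deng, X.: On the complexity of 2D discrete fixed point problem. Theoretical Computer Science 410(44), 4448--4456 (2009)

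\bibitem{cdt09}
Chen, X., Deng, X., Teng, S.: Settling the complexity of computing two-player Nash equilibria. Journal of the ACM 56(3), 1--57 (2009)

\bibitem{CHKPRR19}
Choudhuri, A.R., Hub\'a\v{c}ek, P., Kamath, C., Pietrzak, K., Rosen, A., Rothblum, G.N.: Finding a Nash equilibrium is no easier than breaking Fiat-Shamir. In: Proceedings of 51st STOC (2019)

\bibitem{GGH26}
Ghosh, A., Goldberg, P.W., Hollender, A.: The complexity of computing a unique Nash equilibrium. arXiv:2612.13114 (2026)

\bibitem{G15}
Goldberg, P.W.: The complexity of the path-following solutions of two-dimensional Sperner/Brouwer functions. arXiv:1506.04882 (2015)

\bibitem{GPS13}
Goldberg, P.W., Papadimitriou, C.H., Savani, R.: The complexity of the homotopy method, equilibrium selection, and Lemke-Howson solutions. ACM Trans. Economics and Computation 1(2) (2013)

\bibitem{GGM86}
Goldreich, O., Goldwasser, S., Micali, S.: How to construct random functions. Journal of the ACM 33(4), 792--807 (1986)

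\bibitem{GL89}
Goldreich, O., Levin, L.A.: A hard-core predicate for all one-way functions. In: Proceedings of 21st STOC (1989)

\bibitem{HILL99}
H{\aa}stad, J., Impagliazzo, R., Levin, L.A., Luby, M.: A pseudorandom generator from any one-way function. SIAM Journal on Computing 28(4), 1364--1396 (1999)

\bibitem{K88}
Kilian, J.: Founding cryptography on oblivious transfer. In: Proceedings of 20th STOC (1988)

\bibitem{KPPY26}
Kontogiannis, A., Panageas, I., Pollatos, V., Yan, J.: Finding a positive index Nash equilibrium is PPADS-complete. arXiv:2609.23879 (2026)

\bibitem{LH64}
Lemke, C., Howson~Jr., J.: Equilibrium points of bimatrix games. SIAM J. Appl. Math. 12(2), 413--423 (1964)

\bibitem{MT10}
McLennan, A., Tourky, R.: Imitation games and computation. Games and Economic Behavior 70(1), 4--11 (2010)

\bibitem{M18}
Mehta, R.: Constant rank two-player games are PPAD-hard. SIAM Journal on Computing 47(5), 1858--1887 (2018)

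\bibitem{Pap94}
Papadimitriou, C.: On the complexity of the parity argument and other inefficient proofs of existence. J. Comput. Syst. Sci. 48(3), 498--532 (1994)

\bibitem{R16}
Rubinstein, A.: Settling the complexity of computing approximate two-player Nash equilibria. In: Proceedings of 57th FOCS (2016)

\bibitem{SW14}
Sahai, A., Waters, B.: How to use indistinguishability obfuscation: deniable encryption, and more. In: Proceedings of 46th STOC (2014)

\bibitem{SvS16}
Savani, R., von Stengel, B.: Unit vector games. International Journal of Economic Theory 12(1), 7--27 (2016)

\bibitem{vS02}
von Stengel, B.: Computing equilibria for two-person games. In: Handbook of Game Theory, vol.~3, pp. 1723--1759. North-Holland (2002)

\end{thebibliography}

\end{document}
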